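\documentclass[11pt]{article}
\usepackage[left=3cm,top=2.5cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dx}{\Delta x}
\newcommand{\dt}{\Delta t}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title{Boundary Treatment and Skeleton Meshes for Monotone Discretisations of Degenerate Hamilton-Jacobi-Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct monotone semi-Lagrangian schemes for degenerate Hamilton-Jacobi-Bellman (HJB) equations with Dirichlet data, placing the nodes only on the faces of a coarse mesh. Suppose that the coefficients are bounded and that the drift is bounded by a multiple of the trace of the diffusion matrix. Then, on any bounded open set in $\R^d$, an explicit scheme with $\dt\sim\dx$ approximates smooth solutions with error $\cO(\dx)$ using $\cO(\dx^{-d+1/2})$ nodes, instead of the usual $\dx^{-d}$. On planar Lipschitz domains, a variant which is implicit only near the boundary also has consistency error $\cO(\dx)$ at every node, with a time step and node count of the same order. This is order $4/3$ in the mean node spacing. Without the drift condition, $\cO(\dx^{-d})$ nodes give this uniform consistency on Lipschitz domains for $d\le3$. We then bound from below the consistency error of general monotone schemes for two model equations. In this sense, the above node counts and time steps are of optimal order, and the drift condition cannot be omitted.
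\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be bounded and open. This article is concerned with monotone discretisations of the Hamilton-Jacobi-Bellman (HJB) problem
\begin{align}
u_t-\inf_{\alpha\in\cA}\{L^\alpha u+c^\alpha u+f^\alpha\}&=0 &&\text{in }(0,T]\times\Omega,\label{eq:hjb}\\
u(0,\cdot)&=g&&\text{in }\bar\Omega,\\
u&=\psi&&\text{on }(0,T]\times\partial\Omega,\label{eq:bc}
\end{align}
where
\[
L^\alpha u=\frac12\sum_{p=1}^P(\sigma_p^\alpha)^TD^2u\,\sigma_p^\alpha+b^\alpha\cdot Du .
\]
All coefficients may depend on $(t,x)$, and the vectors $\sigma_p^\alpha$ need not span $\R^d$. We assume throughout that $f^\alpha$, $g$, $\psi$ are uniformly bounded and that, for some $K\ge1$,
\begin{equation}\label{eq:K}
\sum_p|\sigma_p^\alpha|_\infty^2\le K,\qquad |b^\alpha|_\infty\le K,\qquad |c^\alpha|\le K,
\end{equation}
where $|\cdot|_\infty$ is the maximum norm on $\R^d$.

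The convergence theory of Barles and Souganidis \cite{BS} asks for monotone schemes, and for general diffusions these cannot have a fixed stencil \cite{MW,Rei}. The semi-Lagrangian schemes of \cite{CF,DJ} take differences with a step $k$ along each $\sigma_p^\alpha$ and interpolate linearly on a mesh of width $\dx$. The consistency error $\cO(k^2+\dx^2/k^2)$ is smallest for $k=\sqrt{\dx}$. With $N\sim\dx^{-d}$ nodes it is then $\cO(\dx)=\cO(N^{-1/d})$.

Near $\partial\Omega$ such a stencil leaves the domain. Reisinger and Rotaetxe Arto \cite{RR} cut it at the boundary and adjust the weights. Their main result, proved on rectangular domains, is that the scheme stays consistent, monotone and conditionally stable. However, the consistency error rises to $\cO(\sqrt{\dx})$. In addition, the CFL condition for explicit time stepping changes from $\dt=\cO(\dx)$ to $\cO(\dx^{3/2})$, or to $\cO(\dx^2)$ when both ends of a stencil are cut. They observe first order convergence in experiments.

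Both losses have since been addressed. Picarelli, Reisinger and Rotaetxe Arto \cite{PRR1} recover the interior order of consistency by refining the mesh near the boundary. Finlay and Oberman \cite{FO} obtain order $2/3$ on point clouds in convex domains. Following Milstein and Tretyakov \cite{MT}, Carlini, Picarelli and Silva \cite{CPS} stop the discrete characteristics in time as well as in space, which gives an explicit scheme without the stricter CFL condition. Xu and Yue \cite{XY} generalise that scheme and bound its consistency error by $\cO(\sqrt{\dt}+\dx^2/\dt)$, which is at best $\cO(\dx^{2/3})$. Error bounds for non-smooth solutions, under a barrier condition, are proved in \cite{PRR2,XY}. None of these consistency estimates is better than $\cO(N^{-1/d})$, even in the interior.

Our first aim is to remove the losses at the boundary and, at the same time, to go below $N^{-1/d}$. To this end we cut \emph{every} stencil, either at $\partial\Omega$ or at a face of a coarse mesh of width about $\sqrt{\dx}$. Unknowns are then needed only on these faces, which we call the skeleton. Two conditions enter the count of the nodes:
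\begin{itemize}
\item[(D)] $|b^\alpha|_\infty\le K\sum_p|\sigma^\alpha_p|_\infty^2$ for all $\alpha,t,x$;
\item[(V)] the $r$-neighbourhood of $\partial\Omega$ has volume at most $C_\Omega r$ for $0<r\le1$.
\end{itemize}
Condition (D) holds, for large $K$, if there is no drift or if the trace of the diffusion matrix is bounded away from zero. It allows diffusions of rank one, and both benchmark problems in \cite{RR} satisfy it. Condition (V) holds for Lipschitz domains. Theorem \ref{thm:main} and Corollary \ref{cor:N} give the following, always with $\dt\sim\dx$.
\begin{enumerate}
\item Under (D), an explicit monotone scheme with $N=\cO(\dx^{-d+1/2})$ nodes approximates solutions with bounded derivatives up to order four with error $\cO(\dx)=\cO(N^{-2/(2d-1)})$. No regularity of $\partial\Omega$ and no barrier is needed.
\item Under (D) and (V), a locally implicit variant satisfies the same bounds and has consistency error $\cO(\dx^{(2d-1)/(3d-3)})$ at every node. For $d=2$ this is $\cO(\dx)=\cO(N^{-2/3})$, to be compared with $\cO(N^{-1/4})$ in \cite{RR} and $\cO(N^{-1/3})$ in \cite{FO,XY}. The implicit part is solved by an iteration with contraction factor $2/3$ on all meshes.
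\item Under (V) alone and for $d\le3$, this variant has consistency error $\cO(\dx)$ at every node with $N=\cO(\dx^{-d})$.
\end{enumerate}

Our second aim is to find the limits of such improvements. Theorem \ref{thm:lower} treats arbitrary monotone schemes for two model equations on a cube, on any set of nodes without large holes. For a model with rank one diffusion, a consistency error $\varepsilon$ in the interior requires $N\gtrsim\varepsilon^{-d+1/2}$ and $\dt\lesssim\varepsilon$. For a model which violates (D), it requires $N\gtrsim\varepsilon^{-d}$. If the error for the first model is at most $\varepsilon$ up to the boundary, then explicit schemes need $\dt\lesssim\varepsilon^2$, and schemes on subsets of $\dx\Z^d$ have $\varepsilon\gtrsim\dx^{2/3}$. Each of these bounds is attained by one of our schemes.

Several ingredients come from earlier work. The unequally spaced second difference is that of Shortley and Weller \cite{SW}, as in \cite{RR}. That large residuals next to a Dirichlet boundary do little harm is a classical principle \cite{BH}. Drift and diffusion are combined along stopped parabolas in \cite{MT,CPS}. In plasma physics, derivatives along a magnetic field are computed by following the field to a few finely resolved planes and interpolating within them \cite{HO}. To our knowledge, the use of such planes to beat $N^{-1/d}$ monotonically and for all directions at once is new, as are their grading at the boundary and the lower bounds.

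Section \ref{sec:scheme} defines and analyses the schemes. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:end} lists what remains open.

\section{Boundary treatment on a skeleton mesh}\label{sec:scheme}

We fix $q\in[\frac12,1]$, which will be the order of consistency near the boundary. Let $k=\sqrt{\dx}$ be an integer power of $2$ with $16Kk\le1$. We write $\rho(x)$ for the distance from $x$ to $\partial\Omega$ in the maximum norm. Constants $C$ depend only on $d,P,K,T$, except in bounds involving $N$, where they may also depend on $\Omega$.

For $\phi\in C(\bar\Omega)\cap C^r(\Omega)$, let $|\phi|_r$ be the supremum over $\Omega$ of the moduli of its derivatives of order at most $r$. For $\phi\in C([0,T]\times\bar\Omega)\cap C^4([0,T]\times\Omega)$, let $\|\phi\|$ be the corresponding supremum for the derivatives in $(t,x)$ of order at most four.

\subsection{Definition of the mesh and the stencils}

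Put
\[
k_j=2^{-j}k,\qquad \delta_j=\min\{\dx,\;k_j\dx^{q/2}\},\qquad 0\le j\le J,
\]
where $J\ge0$ is determined by $\dx^q\le k_J<2\dx^q$. Note that $\delta_0=\dx$ and $\delta_j\le k_j/4$. The skeleton of level $j$ consists of hyperplanes at distance $k_j/2$, each carrying a mesh of width $\delta_j$:
\[
\Sigma_j=\bigcup_{i=1}^d\big\{z\in\R^d:\ z_i\in\tfrac12k_j\Z,\ \ z_l\in\delta_j\Z\text{ for }l\ne i\big\}.
\]

\begin{definition}
If (D) holds, the set of nodes is
\[
X=(\Sigma_0\cap\Omega)\cup\bigcup_{j=1}^J\{z\in\Sigma_j\cap\Omega:\ \rho(z)\le12k_j\}.
\]
Otherwise we add to it the points of $\dx\Z^d\cap\Omega$. The number of nodes is denoted by $N$.
\end{definition}

\begin{proposition}\label{prop:count}
Assume that $q=\frac12$ or that (V) holds. Then
\[
N\le C\dx^{-3q(d-1)/2}+C\begin{cases}\dx^{-d+1/2}&\text{if (D) holds,}\\ \dx^{-d}&\text{otherwise.}\end{cases}
\]
Moreover, $X\subset\dx\Z^d$ if $q\le\frac23$.
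\end{proposition}

\begin{proof}
As $\Omega$ is bounded, it contains at most $Ck^{-1}\dx^{-(d-1)}$ points of $\Sigma_0$ and $C\dx^{-d}$ points of $\dx\Z^d$. This proves the bound for $q=\frac12$, where $J=0$.

Let $j\ge1$ and fix $i$ in the definition of $\Sigma_j$. Centre at each corresponding node an open box with side $k_j/2$ in direction $i$ and side $\delta_j$ in the other directions. These boxes are disjoint and lie within $13k_j$ of $\partial\Omega$. By (V), level $j$ therefore has at most
\[
C\delta_j^{-(d-1)}\le C\dx^{-(d-1)}+C(k_j\dx^{q/2})^{-(d-1)}
\]
nodes. We sum over $j$, using $J\le1/k$ for the first term. The second gives a geometric series whose largest term is at most $C\dx^{-3q(d-1)/2}$.

If $q\le\frac23$, then $k_j\dx^{q/2}\ge\dx$ and so $\delta_j=\dx$. Also $k_j>\dx$, and both are powers of $2$, so $k_j/2\in\dx\Z$.
\end{proof}

An interpolation cell may be cut by $\partial\Omega$ in an arbitrary way. We handle this one coordinate at a time.

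\begin{proposition}\label{prop:interp}
Let $z\in\Omega$, $\delta>0$ and $I\subset\{1,\dots,d\}$. There is a convex combination $\cI\phi(z)$ of values of $\phi$ at no more than $2^{|I|}$ points $y$, with points and weights independent of $\phi$, such that
\[
|\cI\phi(z)-\phi(z)|\le d\,\delta^2|\phi|_2 .
\]
Each $y$ satisfies $|y-z|_\infty\le\delta$ and $y_l=z_l$ for $l\notin I$. Either $y\in\partial\Omega$, or $y\in\Omega$ and $y_l\in\delta\Z$ for all $l\in I$.
\end{proposition}

\begin{proof}
Start with the point $z$ and treat each $l\in I$ in turn. A current point is kept if it lies on $\partial\Omega$ or has its $l$-th coordinate in $\delta\Z$. From any other current point, move in both directions $\pm e_l$ until one of these two conditions first holds. Replace the point by the ends of this segment, with the weights of linear interpolation. The segment has length at most $\delta$ and, apart from its ends, lies in $\Omega$. Hence each $l$ adds an error of at most $\delta^2|\phi|_2/8$.
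\end{proof}

For $z\in\partial\Omega$ we set $\cI\phi(z)=\phi(z)$.

Now fix $t$, $\alpha$ and $x\in X$, and drop them from the notation. Columns $\sigma_p=0$ are omitted. To each other column we associate the parabola
\[
\gamma(s)=x+sv+s^2w,\qquad v=\pm\frac{\sigma_p}{|\sigma_p|_\infty},\qquad
w=\begin{cases}b\big/\sum_{p'}|\sigma_{p'}|_\infty^2&\text{if (D) holds,}\\0&\text{otherwise,}\end{cases}
\]
and the operator
\[
L_p\phi=\tfrac12|\sigma_p|_\infty^2\,(\phi\circ\gamma)''(0)=\tfrac12\sigma_p^TD^2\phi(x)\sigma_p+|\sigma_p|_\infty^2\,w\cdot D\phi(x).
\]
Let $L_0=0$ if (D) holds, and $L_0\phi=b\cdot D\phi(x)$ otherwise. In both cases $L^\alpha=\sum_{p=0}^PL_p$.

Let $r^\pm$ be the smallest $s>0$ with $\gamma(\pm s)\in\partial\Omega$. We choose the sign of $v$ so that $r^-\le r^+$, and an index $i$ with $|v_i|=1$. Since $|w|_\infty\le K$ and $16Kk\le1$,
\begin{equation}\label{eq:curve}
|\gamma(s)-x|_\infty\le\tfrac54|s|,\qquad|\gamma_i'(s)|\ge\tfrac12\qquad\text{for }|s|\le4k .
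\end{equation}
We call $s$ a \emph{$j$-crossing} if $\gamma_i(s)\in\frac12k_j\Z$. By \eqref{eq:curve}, every closed subinterval of $[-4k,4k]$ of length $k_j$ contains a $j$-crossing.

Choose $\bar s\in[2k,3k]$ such that $-\bar s$ is a $0$-crossing, and set $s_0=\min\{\bar s,r^-\}$. The column is called \emph{truncated} if $s_0=r^-$. We select a level $j$, steps $s_1,s_2$, and numbers $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=1$ as follows.
\begin{itemize}
\item[A.] If $s_0\ge2k_J$, let $j\ge0$ be the smallest index with $2k_j\le s_0$. Choose $j$-crossings $s_1\in[s_0-k_j,s_0]$ and $s'\in[s_0,s_0+k_j]$, and set $s_2=\min\{s',r^+\}$. Then $s_1\le s_0\le s_2$, so we can require
\begin{equation}\label{eq:balance}
\lambda_1s_1+\lambda_2s_2=s_0 .
\end{equation}
\item[B.] If $s_0<2k_J$, let $j=J$. Choose a $J$-crossing $s'\in[2k_J,3k_J]$, and set $s_1=s_2=\min\{s',r^+\}$ and $\lambda_1=\lambda_2=\frac12$.
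\end{itemize}
The stencil points are $z_0=\gamma(-s_0)$, $z_1=\gamma(s_1)$, $z_2=\gamma(s_2)$. They lie in $\bar\Omega$ and receive the weights
\[
\omega_0=\sum_{m=1}^2\frac{2\lambda_m}{s_0(s_0+s_m)},\qquad \omega_m=\frac{2\lambda_m}{s_m(s_0+s_m)}\quad(m=1,2).
\]
We approximate $L_p$ by
\begin{equation}\label{eq:Lp}
\hat L_p\phi=\tfrac12|\sigma_p|_\infty^2\sum_{m=0}^2\omega_m\big(\cI\phi(z_m)-\phi(x)\big),
\end{equation}
where $\cI$ is taken from Proposition \ref{prop:interp} with $\delta=\delta_j$ and $I=\{l:l\ne i\}$.

If (D) holds or $b=0$, we set $\hat L_0=0$. Otherwise the drift is treated as in \cite{RR}. Let $s_*$ be the minimum of $\dx$ and the first $s>0$ with $x+sb\in\partial\Omega$, and set
\begin{equation}\label{eq:L0}
\hat L_0\phi=s_*^{-1}\big(\cI\phi(x+s_*b)-\phi(x)\big),
\end{equation}
with $\delta=\dx$ and $I=\{1,\dots,d\}$. This term is called truncated if $x+s_*b\in\partial\Omega$.

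\subsection{Consistency estimates}

\begin{proposition}\label{prop:weights}
For each column $\sigma_p\neq0$ the following holds.
\begin{enumerate}[label=\alph*)]
\item $\hat L_p\phi$ involves only values of $\phi$ on $X\cup\partial\Omega$.
\item We have $s_0/2\le s_m\le\min\{5k_j,4k\}$ for all $m$. If $z_m\in\Omega$, then $s_m\ge k_j$.
\item If the column is not truncated, then case A holds, $j=0$ and $\sum_m\omega_m\le1/\dx$.
\item If it is truncated, then $\rho(x)<4k$, $z_0\in\partial\Omega$ and
\[
\omega_0\ge\frac{2}{21\dx},\qquad \omega_1+\omega_2\le2\omega_0,\qquad\sum_{m:\,z_m\in\Omega}\omega_m\le\frac2{k_j^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In case A we have $2k_j\le s_0<4k_j$, by the minimality of $j$ if $j\ge1$ and by $s_0\le3k$ if $j=0$. As $|s_m-s_0|\le k_j$, this gives b). In case B we have $s_0\le s_1=s_2\le3k_J$ and $z_0\in\partial\Omega$. If $z_1\in\Omega$, then $s_1=s'\ge2k_J$. So b) holds again.

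Without truncation $s_0=\bar s\ge2k$. Hence case A holds with $j=0$ and $s_1,s_2\ge k$. The identity $\sum_{m=0}^2\omega_m=\sum_{m=1}^22\lambda_m/(s_0s_m)$ now gives c).

With truncation, $\rho(x)\le\frac54s_0<4k$ by \eqref{eq:curve}. The three inequalities in d) follow, in order, from $s_0(s_0+s_m)\le21k^2$, from $s_m\ge s_0/2$, and from $\omega_m\le2\lambda_m/s_m^2$ together with b).

It remains to prove a). If $z_m\in\Omega$, its parameter is a $j$-crossing, so its interpolation points lie in $(\Sigma_j\cap\Omega)\cup\partial\Omega$. This suffices if $j=0$. If $j\ge1$, the column is truncated, and each interpolation point $y$ satisfies
\[
\rho(y)\le\tfrac54s_0+\tfrac54s_m+\delta_j\le\big(5+\tfrac{25}4+\tfrac14\big)k_j\le12k_j .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:cons}
For $p\ge1$ we have $|\hat L_p\phi|\le C|\sigma_p|_\infty^2|\phi|_2$ and
\[
|\hat L_p\phi-L_p\phi|\le C|\sigma_p|_\infty^2|\phi|_4\begin{cases}\dx^q&\text{if the column is truncated,}\\ \dx&\text{otherwise.}\end{cases}
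\]
Moreover, $|\hat L_0\phi-L_0\phi|\le C\dx|\phi|_2$, and hence $|\hat L_0\phi|\le C|\phi|_2$.
\end{proposition}

\begin{proof}
By Propositions \ref{prop:interp} and \ref{prop:weights}, replacing $\cI\phi$ by $\phi$ changes the sum in \eqref{eq:Lp} by at most $C|\phi|_2\delta_j^2/k_j^2$. The ratio $\delta_j^2/k_j^2$ equals $\dx$ for $j=0$ and is at most $\dx^q$ for all $j$. With $\varphi=\phi\circ\gamma$, the sum then becomes $\lambda_1D_1+\lambda_2D_2$, where
\[
D_m=\frac2{s_0+s_m}\left(\frac{\varphi(s_m)-\varphi(0)}{s_m}+\frac{\varphi(-s_0)-\varphi(0)}{s_0}\right).
\]
Since $\gamma(s)\in\Omega$ for $-s_0<s<s_m$, Taylor's formula gives $|D_m|\le C|\phi|_2$ and
\[
\Big|D_m-\varphi''(0)-\frac{s_m-s_0}3\varphi'''(0)\Big|\le Ck^2|\phi|_4 .
\]
In case A the third derivatives cancel by \eqref{eq:balance}. Case B occurs only for truncated columns, and there $|s_m-s_0|\le3k_J<6\dx^q$.

In \eqref{eq:L0} the Taylor error is at most $Cs_*|\phi|_2$. Interpolation is needed only if $s_*=\dx$, and it then contributes at most $C\dx|\phi|_2$.
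\end{proof}

\subsection{Properties of the fully discrete schemes}

Let $t_n=n\dt\le T$, and evaluate all coefficients at $(t_n,x)$. We call the summands in \eqref{eq:Lp}, and the single term in \eqref{eq:L0}, \emph{legs}. Each leg is assigned to the old or the new time level, in one of two ways.
\begin{enumerate}
\item \textbf{Scheme E} (explicit): in truncated terms, the legs which end on $\partial\Omega$ use the new level.
\item \textbf{Scheme I} (locally implicit): in truncated terms, all legs use the new level.
\end{enumerate}
All other legs use the old level. After expanding the interpolants, the weights of the old and the new legs form non-negative measures $\mu^\alpha$ and $\nu^\alpha$ on $X\cup\partial\Omega$. They depend on $(t_n,x)$ and together have at most $3P2^{d-1}+2^d$ atoms. We denote their masses by $|\mu^\alpha|$ and $|\nu^\alpha|$. With $U^n=U(t_n,\cdot)$, put
\begin{align}
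S^\alpha[U](t_n,x)={}&\frac{U^n(x)-U^{n-1}(x)}{\dt}-\int\big(U^{n-1}-U^{n-1}(x)\big)\,d\mu^\alpha\nonumber\\
&-\int\big(U^n-U^n(x)\big)\,d\nu^\alpha-c^\alpha U^{n-1}(x)-f^\alpha .\label{eq:S}
\end{align}
The scheme is $U^0=g$ on $X\cup\partial\Omega$ and, for $n\ge1$,
\begin{equation}\label{eq:scheme}
\sup_{\alpha\in\cA}S^\alpha[U](t_n,\cdot)=0\ \text{ on }X,\qquad U^n=\psi(t_n,\cdot)\ \text{ on }\partial\Omega .
\end{equation}
As in \cite{DJ,RR}, it is of \emph{positive type} if in each $S^\alpha$ the coefficient of $U^n(x)$ is positive and the coefficients of all other values of $U$ are non-positive. Such a scheme is monotone. The consistency error is
\[
R^\alpha[\phi]=S^\alpha[\phi]-(\phi_t-L^\alpha\phi-c^\alpha\phi-f^\alpha).
\]

\begin{theorem}\label{thm:main}
Let $\Omega$ be bounded and open, let \eqref{eq:K} hold, and let $q$ and $\dx$ be as above. Assume
\begin{equation}\label{eq:cfl}
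\dt\le\frac{\dx}{3K}\ \text{ for Scheme I},\qquad \dt\le\frac{\dx^{2q}}{3K}\ \text{ for Scheme E}.
\end{equation}
\begin{enumerate}[label=\alph*)]
\item The scheme \eqref{eq:scheme} is of positive type and has a unique solution, which satisfies
\[
\sup|U^n|\le e^{Kt_n}\big(\max\{\sup|g|,\sup|\psi|\}+t_n\sup|f^\alpha|\big).
\]
Scheme E is explicit. Scheme I is explicit where $\rho(x)\ge4\sqrt{\dx}$, and each of its steps is the fixed point of a contraction with factor $2/3$ in the maximum norm.
\item For all $\alpha$, $n\geq1$ and $x\in X$, we have $|R^\alpha[\phi](t_n,x)|\le C\|\phi\|\dx^q$. Where $\rho(x)\ge4\sqrt{\dx}$, the bound is $C\|\phi\|\dx$.
\item If \eqref{eq:hjb}--\eqref{eq:bc} has a classical solution $u$ with $\|u\|<\infty$, then
\[
\max_n\max_{x\in X}|u(t_n,x)-U^n(x)|\le C\|u\|\dx .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $\kappa=1$ for Scheme I and $\kappa=2q$ for Scheme E. Proposition \ref{prop:weights} c), d) and $k_j\ge\dx^q$ show that the columns contribute at most $K\dx^{-\kappa}$ to $|\mu^\alpha|$. The term \eqref{eq:L0} contributes at most $1/\dx$. By \eqref{eq:cfl}, the weights in
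\[
\cE^\alpha W(x)=(1-\dt|\mu^\alpha|+\dt\,c^\alpha)W(x)+\dt\int W\,d\mu^\alpha
\]
are therefore non-negative, and the scheme is of positive type. The sum of these weights is at most $1+K\dt$.

For a fixed node, $|\nu^\alpha|$ is bounded uniformly in $\alpha$. Indeed, $2s_m\ge s_0\ge\min\{2k,\frac45\rho(x)\}$ and $s_*\ge\min\{\dx,\rho(x)/K\}$. Multiplying a family of numbers by $\dt/(1+\dt|\nu^\alpha|)$ thus does not affect whether its supremum is zero. Hence the equation on $X$ is equivalent to
\begin{equation}\label{eq:fix}
U^n(x)=\inf_{\alpha\in\cA}\frac{\cE^\alpha U^{n-1}(x)+\dt f^\alpha+\dt\int U^n\,d\nu^\alpha}{1+\dt|\nu^\alpha|}.
\end{equation}
For Scheme E we have $\nu^\alpha(X)=0$, so the right-hand side is known. For both schemes $\nu^\alpha=0$ where $\rho(x)\ge4k$, and Proposition \ref{prop:weights} d) gives $\nu^\alpha(X)\le\frac23|\nu^\alpha|$. The right-hand side is thus a contraction in $U^n|_X$ with factor $2/3$, which proves existence and uniqueness.

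Let $M_n=\sup_{X\cup\partial\Omega}|U^n|$. From \eqref{eq:fix},
\[
M_n\le\max\big\{(1+K\dt)M_{n-1}+\dt\sup|f^\alpha|,\ \tfrac23M_n+\tfrac13\sup|\psi|\big\}.
\]
If the second entry is the larger one, then $M_n\le\sup|\psi|$. The stability bound follows by induction.

b) Let $\Theta$ be the sum of $|\sigma_p|_\infty^2$ over the truncated columns, and let $\chi=\phi^n-\phi^{n-1}$. Then $|\chi|_2\le\dt\|\phi\|$. For $U=\phi$, the two integrals in \eqref{eq:S} add up to
\[
\sum_{p=0}^P\hat L_p\phi^n-\int(\chi-\chi(x))\,d\mu^\alpha .
\]
By Proposition \ref{prop:cons}, the sum over $p$ differs from $L^\alpha\phi^n$ by at most $C\|\phi\|(\dx+\Theta\dx^q)$. A term which is not truncated contributes $\hat L_p\chi$ to the last integral, and this is bounded by $C\dt\|\phi\|$.

Truncated terms contribute to that integral only in Scheme E, through legs with $z_m\in\Omega$. For these, $|\cI\chi(z_m)-\chi(x)|\le Ck_j|\chi|_2$. By Proposition \ref{prop:weights} d) and \eqref{eq:cfl}, their total contribution is at most
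\[
C\Theta\,k_J^{-1}\dt\|\phi\|\le C\Theta\dx^q\|\phi\| .
\]
The time difference and the term with $c^\alpha$ add an error $C\dt\|\phi\|$. As $\dt\le\dx$,
\begin{equation}\label{eq:res}
|R^\alpha[\phi]|\le C\|\phi\|(\dx+\Theta\dx^q).
\end{equation}
This proves b), because $\Theta\le K$, and $\Theta=0$ where $\rho(x)\ge4k$.

c) The lower bound for $\omega_0$ in Proposition \ref{prop:weights} d) gives $\Theta\le21\dx\,\nu^\alpha(\partial\Omega)$. So \eqref{eq:res} implies
\begin{equation}\label{eq:res2}
|R^\alpha[u]|\le\epsilon\big(1+\nu^\alpha(\partial\Omega)\big),\qquad\epsilon=C\|u\|\dx .
\end{equation}
Let $e=u-U$ and $E_n=\max_X|e^n|$. The error vanishes on $\partial\Omega$ and for $n=0$. At each node,
\[
\frac{\dt\,(S^\alpha[u]-R^\alpha[u])}{1+\dt|\nu^\alpha|}-\frac{\dt\,S^\alpha[U]}{1+\dt|\nu^\alpha|}
=e^n(x)-\frac{\cE^\alpha e^{n-1}(x)+\dt\int e^nd\nu^\alpha+\dt R^\alpha[u]}{1+\dt|\nu^\alpha|}.
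\]
Both fractions on the left have supremum zero over $\alpha$, by \eqref{eq:hjb} and \eqref{eq:scheme}. Hence $|e^n(x)|$ is at most the supremum of the modulus of the fraction on the right. Put $A=(1+K\dt)E_{n-1}+\epsilon\dt$. At a node where $|e^n|$ is largest, \eqref{eq:res2} gives
\[
E_n\le\sup_{\alpha}\frac{A+\dt\,\nu^\alpha(X)E_n+\dt\,\nu^\alpha(\partial\Omega)\,\epsilon}{1+\dt|\nu^\alpha|}.
\]
The fraction is a convex combination of $A$, $E_n$ and $\epsilon$, and the weight of $A$ is bounded away from zero uniformly in $\alpha$. Therefore $E_n\le\max\{A,\epsilon\}$. By induction, $E_n\le e^{Kt_n}(1+t_n)\epsilon$.
\end{proof}

\begin{corollary}\label{cor:N}
Let $\dt\le\dx/(3K)$. The conclusions of Theorem \ref{thm:main} hold in each of the following cases.
\begin{enumerate}[label=\alph*)]
\item Under (D), for Scheme E with $q=\frac12$. Here $N\le C\dx^{-d+1/2}$.
\item Under (D) and (V), for Scheme I with $q=\frac{2d-1}{3d-3}$. Here $N\le C\dx^{-d+1/2}$, and $q=1$ if $d=2$.
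\item Under (V), for Scheme I with $q=\min\{1,\frac{2d}{3d-3}\}$. Here $N\le C\dx^{-d}$, and $q=1$ if $d\le3$.
\end{enumerate}
In cases a) and b), the error in Theorem \ref{thm:main} c) is at most $C\|u\|N^{-2/(2d-1)}$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:cfl} holds in each case, and the bounds on $N$ follow from Proposition \ref{prop:count}.
\end{proof}

\begin{remark}[Viscosity solutions]
By \cite{BS}, a monotone, stable and consistent scheme converges to the viscosity solution if the limit problem satisfies a strong comparison principle. Parts a) and b) of Theorem \ref{thm:main} provide these three properties when $\cA$ is compact and the coefficients and data are continuous. We claim no rate for non-smooth solutions.
\end{remark}

\begin{remark}[The scheme of \cite{RR}]
The same argument proves first order convergence to smooth solutions for the fully implicit scheme of \cite{RR}, with exact boundary values and $c^\alpha=0$. That scheme has the form \eqref{eq:S} with $\mu^\alpha=0$. An uncut leg has weight at most $1/\dx$, so its interpolation error is $\cO(\dx)$. A cut column has error $\cO(\sqrt{\dx})$ and adds at least $1/(2\dx)$ to $\nu^\alpha(\partial\Omega)$. Hence \eqref{eq:res2} holds with $\epsilon=C\|u\|(\dt+\dx)$, and the rest of the proof of c) is unchanged.
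\end{remark}

\section{Lower bounds for monotone schemes}\label{sec:lower}

In this section $\Omega=(0,1)^d$, $T=1$, and $|\cdot|$ is the Euclidean norm. Constants depend only on $d$. We write $B_r$ for the closed ball of radius $r$ about the centre of $\Omega$, and $\partial_v=v\cdot D$. The model equations are
\begin{align}
u_t-\min_{|v|=1}\partial_v^2u&=0,\label{eq:M2}\\
u_t-\min_{|v|=1}\partial_vu&=0.\label{eq:M1}
\end{align}
Accordingly, $L^v$ stands for $\partial_v^2$ or $\partial_v$. Equation \eqref{eq:M2} is Problem B of \cite{RR} without its source term and satisfies (D), while \eqref{eq:M1} does not.

\subsection{Monotone schemes and their moments}

Let $X\subset\Omega$ now be any set of $N$ nodes, and fix a time level $t_n=n\dt\in(0,1]$.

\begin{definition}
A \emph{scheme} at $x\in X$ is a real functional $S_x$ of the bounded functions on
\[
Z=\big(\{t_0,\dots,t_n\}\times X\big)\cup\big([0,t_n]\times\partial\Omega\big).
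\]
For an \emph{explicit} scheme, the points $(t_n,z)$ with $z\in X\setminus\{x\}$ are removed from $Z$. The scheme is \emph{monotone} if $S_x[\phi]\le S_x[\chi]$ whenever $\phi\ge\chi$ on $Z$ with equality at $(t_n,x)$. It is \emph{$\varepsilon$-consistent} if, for all smooth $\phi$,
\[
\Big|S_x[\phi]-\big(\phi_t-\min_{|v|=1}L^v\phi\big)(t_n,x)\Big|\le\varepsilon\|\phi\| .
\]
\end{definition}

Neither the size of the stencil nor the form of the non-linearity is restricted.

\begin{theorem}\label{thm:lower}
There are $r_0,\varepsilon_0,C>0$, depending only on $d$, with the following property. Let every point of $\bar\Omega$ be within distance $r_0$ of a node, and let $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}[label=\alph*)]
\item If there is a monotone $\varepsilon$-consistent scheme at every node in $B_{1/4}$, then $\dt\le C\varepsilon$ and
\[
N\ge C^{-1}\varepsilon^{-d+1/2}\ \text{ for \eqref{eq:M2}},\qquad N\ge C^{-1}\varepsilon^{-d}\ \text{ for \eqref{eq:M1}}.
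\]
\item If there is an explicit monotone $\varepsilon$-consistent scheme for \eqref{eq:M2} at every node, then $\dt\le C\varepsilon^2$.
\item If there is a monotone $\varepsilon$-consistent scheme for \eqref{eq:M2} at every node and $X\subset\dx\Z^d$, then $\varepsilon\ge C^{-1}\dx^{2/3}$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of the section. We take $r_0\le1/16$ and decrease $r_0$ and $\varepsilon_0$ where needed. Consistency gives $S_x[0]=0$. By monotonicity, for every unit vector $v$,
\begin{equation}\label{eq:touch}
\phi\ge0\text{ on }Z,\quad\phi(t_n,x)=0\qquad\Longrightarrow\qquad(L^v\phi-\phi_t)(t_n,x)\ge-\varepsilon\|\phi\| .
\end{equation}
A standard separation argument turns this into moment conditions on non-negative weights, of the kind used in \cite{MW,Rei} to study the width of stencils. We use the coordinates $\tau=t_n-t$ and $y=z-x$ for a point $(t,z)$.

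\begin{proposition}\label{prop:mom}
Let the scheme at $x$ be monotone and $\varepsilon$-consistent, and let $|v|=1$. There is a non-negative measure $\pi$ with finite support in $Z\setminus\{(t_n,x)\}$ such that
\begin{equation}\label{eq:mom}
\Big|\int Q\,d\pi-(L^vQ+\partial_\tau Q)(0)\Big|\le2\varepsilon\|Q\|
\end{equation}
for all polynomials $Q(\tau,y)$ of degree at most four with $Q(0)=0$.
\end{proposition}

\begin{proof}
These polynomials form a finite-dimensional normed space, and the admissible measures form a convex cone in its dual. Let $\Lambda(Q)=(L^vQ+\partial_\tau Q)(0)$. If the cone does not meet the closed ball of radius $2\varepsilon$ about $\Lambda$, a hyperplane separates the two. So there is $Q$ with $\|Q\|=1$ and $\int Q\,d\pi\ge\Lambda(Q)+2\varepsilon$ for all $\pi$ in the cone. Taking large point masses shows $Q\ge0$ on $Z$, and taking $\pi=0$ shows $\Lambda(Q)\le-2\varepsilon$. This contradicts \eqref{eq:touch}.
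\end{proof}

For both models, \eqref{eq:mom} gives $\int|y|^4d\pi\le C\varepsilon$. Together with $Q=\tau$ and $Q=\tau^2$, we obtain
\begin{equation}\label{eq:basic}
\pi\big(|y|\ge\tfrac14\big)\le C\varepsilon,\qquad\Big|\int\tau\,d\pi-1\Big|\le C\varepsilon,\qquad\int\tau^2d\pi\le C\varepsilon .
\end{equation}

\subsection{Restrictions in the interior}

\begin{proof}[Proof of Theorem \ref{thm:lower} a)]
Take a node in $B_{1/4}$ and any $v$. By \eqref{eq:basic}, the atoms on $\partial\Omega$ have mass at most $C\varepsilon$. All other atoms satisfy $\tau\le\tau^2/\dt$. Hence $1-C\varepsilon\le C\varepsilon+C\varepsilon/\dt$, and so $\dt\le C\varepsilon$.

We next bound the size of the holes in $X$. Let $z\in B_{1/8}$, let $x$ be a nearest node, and suppose that $r=|z-x|>0$. Then $r\le r_0$ and $x\in B_{1/4}$. Apply Proposition \ref{prop:mom} with $v=(z-x)/r$, and put $s=v\cdot y$. The open ball of radius $r$ about $z$ does not meet $X\cup\partial\Omega$. Thus $s\le|y|^2/(2r)$ on the support of $\pi$.

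For \eqref{eq:M1}, we have $\int s\,d\pi\ge\frac12$ and $\int|y|^2d\pi\le C\varepsilon$. So $r\le C\varepsilon$ for every $z\in B_{1/8}$, which gives $N\ge C^{-1}\varepsilon^{-d}$.

For \eqref{eq:M2}, we have $\int s^2d\pi\ge1$, $\int|y|^2d\pi\le3$ and $|\int s\,d\pi|\le1$. As $|s|=2s^+-s$, it follows that $\int|s|\,d\pi\le4/r$. By H\"older's inequality,
\[
1\le\int s^2d\pi\le\Big(\int|s|\,d\pi\Big)^{2/3}\Big(\int s^4d\pi\Big)^{1/3}\le C\Big(\frac{\varepsilon}{r^2}\Big)^{1/3}.
\]
So every $z\in B_{1/8}$ is within $C\sqrt\varepsilon$ of a node $x\in B_{1/4}$.

Finally, we count the nodes near such an $x$. For any unit vector $v$, its measure $\pi$ satisfies
\[
\int\big(|y|^2-(v\cdot y)^2+|y|^4\big)\,d\pi\le C\varepsilon\le C\varepsilon\int|y|^2d\pi .
\]
Hence there is an atom with $y\ne0$ and
\[
1-\Big(\frac{v\cdot y}{|y|}\Big)^2+|y|^2\le C\varepsilon .
\]
For small $\varepsilon$ the point $x+y$ is not on $\partial\Omega$, so it is a node. A given $y$ satisfies this inequality only for $v$ in two spherical caps of total area at most $C\varepsilon^{(d-1)/2}$. There are thus at least $C^{-1}\varepsilon^{-(d-1)/2}$ nodes within $C\sqrt\varepsilon$ of $x$, and hence within $C'\sqrt\varepsilon$ of $z$. We can choose $C^{-1}\varepsilon^{-d/2}$ disjoint balls of radius $C'\sqrt\varepsilon$ with centres in $B_{1/8}$. Therefore $N\ge C^{-1}\varepsilon^{-d+1/2}$.
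\end{proof}

\subsection{Restrictions near the boundary}

One might hope to avoid short stencils by leaving a layer along $\partial\Omega$ free of nodes. The next result rules this out.

\begin{proposition}\label{prop:gap}
Under the assumptions of Theorem \ref{thm:lower} b) or c), there is a node $x$ with $x_1\le C\varepsilon$ and $|x_l-\frac12|<\frac14$ for $l\ge2$.
\end{proposition}

\begin{proof}
Let $\beta(z)=1-16\sum_{l\ge2}(z_l-\frac12)^2$. Let $x$ minimise $z_1/\beta(z)^3$ among the nodes with $\beta(z)>0$, and call the minimum $H$. As there is a node within $r_0$ of $(0,\frac12,\dots,\frac12)$, we have $H\le2r_0$. Put $h=x_1=H\beta(x)^3$ and
\[
\xi(z)=z_1-H\beta(z)^3,\qquad\phi=\xi\,(\sqrt h-y_2)^2+5\xi^2+M|y|^4,
\]
with $M\ge1$ to be fixed. Then $\xi(x)=\phi(x)=0$. We claim that $\phi\ge0$ on $X\cup\partial\Omega$.

This is clear where $\xi\ge0$, which covers $X$ and all faces except $\{z_1=0\}$. At a point $z$ of that face with $\xi=-\zeta<0$, the inequalities $(\sqrt h-y_2)^2\le2h+2y_2^2$ and $2\zeta y_2^2\le\zeta^2+|y|^4$ give
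\[
\phi\ge4\zeta^2-2h\zeta+(M-1)|y|^4 .
\]
This is non-negative if $\zeta\ge h/2$. Otherwise $\beta(z)^3<\beta(x)^3/2$, so
\[
C|y|\ge\beta(x)-\beta(z)\ge\beta(x)/5\ge h^{1/3}/5 .
\]
Then $2h\zeta\le h^2\le C|y|^4$. The claim follows with $M$ depending only on $d$, and then $\|\phi\|\le C$.

Choose $v=(v_1,1,0,\dots,0)$ such that $\partial_v\xi(x)=\sqrt h/5$. For small $r_0$ we have $|v_1|\le1$ and $|\partial_v^2\xi(x)|\le CH\le\frac15$. Hence
\[
\partial_v^2\phi(x)=h\,\partial_v^2\xi-4\sqrt h\,\partial_v\xi+10(\partial_v\xi)^2\le\tfrac15h-\tfrac45h+\tfrac25h=-\tfrac15h .
\]
Applying \eqref{eq:touch} with the unit vector $v/|v|$ gives $h\le C\varepsilon$. The bound on the other coordinates follows from $\beta(x)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} b) and c)]
Let $x$ be the node of Proposition \ref{prop:gap} and $h=x_1$. For $\eta\in[0,1]$, let $\pi$ be the measure associated with $v=(1,\eta,0,\dots,0)/\sqrt{1+\eta^2}$. As $1\le2v_1^2\le2$ and $h\le C\varepsilon$, \eqref{eq:mom} yields
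\[
\int y_1(y_1+h)\,d\pi\ge1-C\varepsilon,\qquad\int y_1^2(y_1+h)\,d\pi\le C_1\varepsilon .
\]
Here $C_1$ does not depend on $\eta$, and we may assume $C_1\varepsilon\ge h$. Note that $y_1+h\ge0$ on $\bar\Omega$.

Put $R=4C_1\varepsilon$, and let $G$ be the set of atoms with $x+y\in X$ and $y_1\le R$. On $G$ we have $|y_1|\le R$. The remaining atoms are of three kinds. Those on the face $y_1=-h$ contribute nothing to the first integral. Those with $y_1>R$ contribute at most $C_1\varepsilon/R=\frac14$, by the second inequality. Those on the other faces have $|y|\ge\frac14$ and contribute at most $C\varepsilon$, by \eqref{eq:basic}. Therefore
\begin{equation}\label{eq:G}
\int_Gy_1(y_1+h)\,d\pi\ge\frac12 .
\end{equation}
Atoms of the first two kinds have $|y_1|\ge h$, and $\int y_1^2d\pi\le3$. So we also have
\begin{equation}\label{eq:Gc}
\pi(G^c)\le C/h^2 .
\end{equation}

b) Take $\eta=0$. By \eqref{eq:G}, $\pi(G)\ge1/(4R^2)$. For an explicit scheme $\tau\ge\dt$ on $G$, so $\dt\,\pi(G)\le\int\tau\,d\pi\le2$. Thus $\dt\le8R^2\le C\varepsilon^2$.

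c) Since $\dx\le h\le R$, we may take $\eta=\dx/(2R)$. The function $\ell=y_2-\eta y_1$ has $\partial_v\ell=0$, so
\[
\Big|\int\ell\,d\pi\Big|+\int\ell^2d\pi\le C\varepsilon .
\]
On $G$ we have $y_2\in\dx\Z$ and $\eta|y_1|\le\dx/2$. Distinguishing $y_2=0$ from $|y_2|\ge\dx$, we find
\[
\eta|y_1|\le|\ell|,\qquad|y_2|\le4\ell^2/\dx\qquad\text{on }G .
\]
The first inequality gives $\int_Gy_1^2d\pi\le C\varepsilon/\eta^2$. The second, with \eqref{eq:Gc} and the Cauchy--Schwarz inequality, gives
\[
\eta\int_Gy_1\,d\pi=\int_Gy_2\,d\pi-\int\ell\,d\pi+\int_{G^c}\ell\,d\pi\le\frac{C\varepsilon}{\dx}+\frac{C\sqrt\varepsilon}{h}.
\]
We insert both bounds in \eqref{eq:G} and use $h/\dx\le1/(2\eta)$ to get
\[
\frac12\le C\Big(\frac{\varepsilon}{\eta^2}+\frac{\sqrt\varepsilon}{\eta}\Big).
\]
Hence $\eta^2\le C\varepsilon$, that is, $\dx^2\le C\varepsilon^3$.
\end{proof}

\begin{remark}[Sharpness]
The functionals $\sup_\alpha S^\alpha$ of Section \ref{sec:scheme} are monotone schemes in the present sense, and they attain every exponent in Theorem \ref{thm:lower}. Part a) is attained in Corollary \ref{cor:N} with $\varepsilon\sim\dt\sim\dx$. Part b) is attained by Scheme E, for every $q$, with $\varepsilon\sim\dx^q$ and $\dt\sim\dx^{2q}$. Part c) is attained with $q=\frac23$, by Proposition \ref{prop:count}. In particular, first order consistency at every node with $\dt\sim\dx$ requires both implicit terms and nodes outside $\dx\Z^d$.
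\end{remark}

\section{Conclusions}\label{sec:end}

Under the drift condition (D), cutting all stencils at the faces of a coarse mesh saves a factor $\sqrt{\dx}$ in the number of nodes, without loss of order for smooth solutions. Grading the faces, and treating the truncated terms implicitly, restores the interior order of consistency at the boundary while keeping the interior CFL condition. On planar Lipschitz domains both gains are obtained together, and the consistency error $\cO(N^{-2/3})$ cannot in general be improved by a monotone scheme.

Some questions remain open. For $d\ge3$ we do not know whether the term $\dx^{-3q(d-1)/2}$ in Proposition \ref{prop:count} is necessary when it dominates. Our lower bounds concern the consistency error, and we have not proved lower bounds for the global error. Finally, the results are asymptotic, and we have not tested numerically at which mesh sizes the savings set in.

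\end{document}
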